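\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\diag}{diag}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Rs}{R_{\mathrm{sum}}}
\newcommand{\Ds}{D_{\mathrm{sum}}}

\begin{document}
\title{Exact Minimax Redundancy of Sequential Source Coding with a Finite Preview of the Plant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The sequential rate distortion function of a time-varying linear plant depends on the plant's parameters over the whole horizon. In this paper, we determine what is lost, under mean-squared error, if the coder at time $t$ knows these parameters only up to time $t+k$. The loss is the excess in total rate plus a fixed multiple of total distortion, per dimension, over $n>k$ steps, in the worst case over plants. (a) For Gauss-Markov plants of any dimension with nonsingular noise, the minimax loss is exactly $\frac{\log_2e}{2e}\lfloor\frac{n-1}{k+1}\rfloor$ bits. Up to $O(\log n)$, this is also the rate loss under a total distortion constraint, when the coder receives about $2\log_2n$ bits of tuning information. (b) If the independent noise vectors may have arbitrary laws of finite variance, the minimax loss is exactly $\frac12(n-k-1)$ bits, so no fixed preview lowers the long-run loss per step. The lower bounds hold however many independent copies of the plant are coded jointly. We also show that the forward reverse-waterfilling formula of Stavrou, Skoglund and Tanaka can exceed the minimum total rate by an arbitrary amount, and we carry the first formula over to a class of quantized LQG control problems.
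\end{abstract}

\section{Introduction}

In a networked control system (NCS) with a time-varying plant, the coder must decide when to spend its bits. A bit sent now lowers the present error, and it may or may not save a bit later. Which case occurs depends on future parameters of the plant, and these are often known only a short time ahead.

Stavrou, Skoglund and Tanaka \cite{sst} treat this allocation problem for $p$ parallel Gauss-Markov processes under a total mean-squared error (MSE) constraint. Their reverse-waterfilling algorithm runs forward in time. Apart from one Lagrange multiplier, it needs the parameters only one step ahead. Their Theorems 1 and 2 state that the resulting allocation is optimal, and that lattice codes attain it with a gap that vanishes as $p\to\infty$. We ask how close to optimal \emph{any} method can be if it looks $k$ steps ahead.

\subsection{Literature review on rate allocation over time}

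\paragraph*{Allocation with a known model} The sequential rate distortion function (RDF) goes back to Gorbunov and Pinsker \cite{gp}. Its coding and control interpretations were developed in \cite{vb,tsm,mi,khina,kh}. Tanaka \emph{et al.} \cite{tkpm} reduced the time-varying multivariate Gaussian case to a convex program over the whole horizon. The forward formula in \cite{sst} is taken there from \cite{scc}. A different reverse-waterfilling formula, across the coordinates of a time-invariant plant, was shown to be suboptimal in \cite{kh,stt}. Achievability results such as \cite{tjoss,ack} assume that the entire model is known. Han \emph{et al.} \cite{hkh} study communication for learning an unknown time-invariant plant, which is a different kind of uncertainty.

\paragraph*{Decisions with an unknown future} Spending rate early is a rent-or-buy decision, related to multislope ski rental \cite{lpr} and dynamic acknowledgment \cite{kkr}. Look-ahead has been studied in online convex optimization with switching costs \cite{lql,slj}, under assumptions on the costs that do not cover the problem considered here. In source coding, an additive Gaussian test channel is known to lose at most half a bit per sample for every source under MSE \cite{ziv,zf92}. A similar bound holds for successive refinement \cite{lb}. We know of no earlier lower bound on the cost of a finite preview in sequential coding, and of no upper bound for all Gauss-Markov plants that decreases with the preview.

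\subsection{Contributions}

We measure a coder by its total rate plus $\theta$ times its total MSE. Its redundancy is the excess over the best value attainable with a fully known model. We obtain the following results for $0\le k<n$.
\begin{itemize}
\item[{\bf(1)}] Over all Gauss-Markov plants of a given dimension with nonsingular noise, the minimax redundancy is exactly $\frac1{2e}\lfloor\frac{n-1}{k+1}\rfloor$ nats per dimension (Theorem \ref{thm:gauss}). Algorithm \ref{alg} attains it with no commutativity assumption. The parallel plants of \cite{sst} already force it. Theorem \ref{thm:constr} gives the version with a distortion constraint and finitely many tuning values.
\item[{\bf(2)}] Over all linear plants with independent noise of finite variance, the minimax redundancy is exactly $\frac12(n-k-1)$ bits per dimension (Theorem \ref{thm:general}). The upper bound adapts the classical half-bit argument, and the matching converse is new.
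\end{itemize}

\noindent\emph{Discussion and additional results.} Result {\bf(1)} rules out an optimal allocation that looks only one step ahead. Proposition \ref{prop:counter} confirms this with a three-step counterexample to \cite[Theorem 1]{sst}. For large $k$, the Gaussian redundancy per step is asymptotically the same when the gains and noise variances are bounded above (Corollary \ref{cor:ss}). Corollary \ref{cor:lqg} treats two settings of quantized linear quadratic Gaussian (LQG) control.

The paper proceeds as follows. \S\ref{sec:known} contains the definitions and the known results that we use. \S\ref{sec:est} states the results for estimation, and \S\ref{sec:ncs} those for control. Open questions are listed in \S\ref{sec:disc}, and \S\ref{sec:concl} concludes. The theorems are proved in the appendices.

\paragraph*{\bf Notation} Information is in nats unless bits are specified. We write $X_{s,t}=(X_s,\ldots,X_t)$ and $\ln^+x=\max\{0,\ln x\}$. The determinant of $A$ is $|A|$, and $\preceq$ is the positive semidefinite order. Entropy and differential entropy are $H$ and $h$. ``Total'' means summed over time.

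\section{Definitions and Known Results}\label{sec:known}

\paragraph*{Source model} A \emph{plant} of dimension $d$ and horizon $n$ is
\begin{equation}\label{eq:plant}
X_t=A_{t-1}X_{t-1}+W_{t-1},\qquad t=1,\ldots,n,\qquad X_0=0,
\end{equation}
where the $W_t\in\mathbb R^d$ are independent, with zero mean and finite second moments. Its \emph{stage} $\pi_t$ consists of $A_{t-1}$ and the law of $W_{t-1}$. We use three classes $\mathcal P\subset\mathcal G\subset\mathcal L$:
\begin{itemize}
\item $\mathcal L$ contains all plants, including those with discrete or degenerate noise;
\item $\mathcal G$ contains those with $W_t\sim\mathcal N(0;\Sigma_t)$ and $\Sigma_t\succ0$;
\item $\mathcal P$ contains the plants in $\mathcal G$ with $A_t=\alpha_tI$ and $\Sigma_t=\sigma_t^2I$, as in \cite{sst}.
\end{itemize}
We write $X^p_t$ for the states of $p$ independent copies of the plant.

\begin{definition}(Sequential description)\label{def:desc}
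A description of order $p$ is a sequence of stochastic kernels, with values in standard Borel spaces, that generate $S_t$ from $(X^p_{1,t},S_{1,t-1})$. Its rate and distortion per dimension at time $t$ are
\[
R_t=\frac1{dp}I(X^p_{1,t};S_t|S_{1,t-1}),\qquad D_t=\frac1{dp}\E\big\|X^p_t-\E\{X^p_t|S_{1,t}\}\big\|^2 .
\]
We put $\Rs=\sum_tR_t$, $\Ds=\sum_tD_t$ and, for $\theta>0$, $J=\Rs+\theta\Ds$.
\end{definition}

Causality gives $dp\,\Rs=I(X^p_{1,n};S_{1,n})$. A prefix-free sequential code is a description, and any shared randomness can be appended to $S_1$. The code's expected length at time $t$, in nats per dimension, is at least $R_t$. Lower bounds for descriptions therefore apply to codes.

The benchmarks for a known plant are the sequential RDF and its Lagrangian,
\[
\mathcal R^*(D)=\inf\{\Rs:\Ds\le nD\},\qquad J^*=\inf J,
\]
where the infima run over descriptions of order one.

\begin{definition}(Preview and redundancy)
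Fix $n,d,p,\theta$ and $0\le k<n$. A rule with preview $k$ assigns a description of order $p$ to each plant, in such a way that the kernel at time $t$ depends only on the stages $\pi_s$ with $s\le t+k$. The minimax redundancy of a class $\mathcal C$ is
\begin{equation}\label{eq:red}
\mathcal E_{n,k}(\mathcal C)=\inf_{\text{rules}}\ \sup_{\pi\in\mathcal C}\ (J-J^*).
\end{equation}
\end{definition}

A rule previews parameters only, and never future realizations of the state. If $J\le J^*+\mu$, then $\Rs\le\mathcal R^*(\Ds/n)+\mu$. Thus the redundancy bounds the distance to the rate-distortion curve.

For a plant in $\mathcal G$, an \emph{allocation} is a sequence of matrices satisfying
\begin{equation}\label{eq:alloc}
0\prec\Delta_t\preceq\Lambda_t\triangleq A_{t-1}\Delta_{t-1}A_{t-1}\T+\Sigma_{t-1},\qquad t=1,\ldots,n,\qquad\Delta_0=0.
\end{equation}
The next lemma is from \cite[Proposition 1 and (17)--(20)]{tkpm}.

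\begin{lemma}(Gaussian descriptions suffice)\label{lem:sdp}
Let $\pi\in\mathcal G$. Given an allocation, put $\Psi_t=\Delta_t^{-1}-\Lambda_t^{-1}$, and let $S_t$ be $\Psi_t^{1/2}X_t$ plus independent $\mathcal N(0;I)$ noise. This description has error covariances $\Delta_t$ and rates $R_t=\frac1{2d}\ln(|\Lambda_t|/|\Delta_t|)$. Restricting to such descriptions changes neither $\mathcal R^*(D)$ nor $J^*$. This remains true if the squared error at time $t$ is weighted by a matrix $\Theta_t\succeq0$.
\end{lemma}

Allocations are turned into codes by predictive entropy-coded dithered quantization \cite{zf96,tjoss,sst}. We recall the argument to show that it needs no preview.

\begin{lemma}(Lattice implementation)\label{lem:ecdq}
Let $G_p$ be the normalized second moment of a $p$-dimensional lattice, and let $g_p=\frac12\ln(2\pi eG_p)+\frac{\ln2}{dp}$. Every allocation is implemented by a dithered prefix-free code of order $p$. At time $t$, its distortion is at most $\frac1d\trace\Delta_t$ and its expected length is at most $\frac1{2d}\ln(|\Lambda_t|/|\Delta_t|)+g_p$ nats per dimension. The code at time $t$ depends only on $\pi_{1,t}$ and $\Delta_{1,t}$.
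\end{lemma}
\begin{IEEEproof}
Inductively, the $d\times p$ prediction error $\widehat X$ satisfies $\frac1p\E\{\widehat X\widehat X\T\}=\Lambda_t$. Write $\Lambda_t=TT\T$ and $\Delta_t=T\diag(\kappa_i)T\T$, with $0<\kappa_i\le1$. Quantize row $i$ of $T^{-1}\widehat X$ with an independently dithered lattice of second moment $\kappa_i$, scaling by $\sqrt{1-\kappa_i}$ before and after. The row errors are uncorrelated, with second moments $\kappa_i^2+(1-\kappa_i)\kappa_i=\kappa_i$, which continues the induction. Given its dither, the index has entropy equal to the differential entropy of the quantizer input plus noise, minus that of the noise \cite{zf96}. This is at most $\frac p2\ln(2\pi e)-\frac p2\ln(\kappa_i/G_p)$. A joint prefix code for the $d$ indices adds at most one bit.
\end{IEEEproof}

There are lattices for which $g_p\to0$ as $p\to\infty$ \cite{zf96b}.

\section{Finite Preview in Quantized State Estimation}\label{sec:est}

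For $\pi\in\mathcal P$, the forward allocation of \cite[Theorem 1]{sst} is
\begin{equation}\label{eq:forward}
D_t=\min\{\xi_t,\lambda_t\},\qquad\lambda_t=\alpha_{t-1}^2D_{t-1}+\sigma_{t-1}^2,\qquad D_0=0.
\end{equation}
Here $\xi_n=\frac1{2\theta}$, and for $t<n$, $\xi_t$ is the positive root of $(\alpha_t^2/\sigma_t^2)\xi^2+\xi=\frac1{2\theta}$. The multiplier is tuned so that $\Ds=nD$. The numbers $\xi_t$ minimize $J$ when the constraints $D_t\le\lambda_t$ are dropped. Hence \eqref{eq:forward} is optimal if $\xi_t\le\lambda_t$ for all $t$. Otherwise it can fail.

\begin{proposition}(Failure of the forward allocation)\label{prop:counter}
Let $n=3$, $D=\frac14$, $\alpha_1=\alpha_2=1$ and $(\sigma_0^2,\sigma_1^2,\sigma_2^2)=(1,\epsilon,1)$. The total rate of \eqref{eq:forward} is at least $\frac14\ln\frac1\epsilon$, whereas $\mathcal R^*(D)\le\frac12\ln(20+80\epsilon)$.
\end{proposition}
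\begin{IEEEproof}
Since $\lambda_3>1$ and $D_3\le\frac34$, we have $\frac1{2\theta}=D_3<1$. Thus $\xi_1^2/\epsilon<1$, and $R_1=\frac12\ln(1/D_1)\ge\frac14\ln\frac1\epsilon$. The constant allocation $D_t=\frac14$ is feasible, and its total rate is $\frac12\ln\big(4\cdot(1+4\epsilon)\cdot5\big)$.
\end{IEEEproof}

By Lemma \ref{lem:ecdq}, actual codes therefore beat the lower bound stated in \cite[Theorem 1]{sst} when $\epsilon$ is small. Our first main result says how far any repair with a finite preview can go. Throughout, let
\[
\mu_{n,k}\triangleq\frac1{2e}\left\lfloor\frac{n-1}{k+1}\right\rfloor .
\]

\begin{theorem}(Gauss-Markov plants)\label{thm:gauss}
For all $d,p\ge1$, $\theta>0$ and $0\le k<n$,
\[
\mathcal E_{n,k}(\mathcal P)=\mathcal E_{n,k}(\mathcal G)=\mu_{n,k}.
\]
The allocation of Algorithm \ref{alg} satisfies $J\le J^*+\mu_{n,k}$ for every $\pi\in\mathcal G$.
\end{theorem}
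\begin{IEEEproof}
See Appendices \ref{app:upper} and \ref{app:lower}.
\end{IEEEproof}

The algorithm uses the block cost
\begin{equation}\label{eq:block}
C_{t_0,t_1}=\sum_{t=t_0}^{t_1}\Big\{\ln|\Lambda_t|-\ln|\Delta_t|+2\theta\trace(\Theta_t\Delta_t)\Big\}.
\end{equation}
In this section $\Theta_t=I$, so that $C_{1,n}=2dJ$.

\begin{algorithm}
\caption{Block allocation with a terminal credit}\label{alg}
\begin{algorithmic}
\STATE \textbf{Initialize:} $t_0=1$, $\Delta_0=0$.
\WHILE{$t_0\le n$}
\STATE Set $t_1=\min\{t_0+k,n\}$ and read the stages $\pi_{t_0},\ldots,\pi_{t_1}$.
\STATE Set $\beta=1-1/e$ if $t_1<n$, and $\beta=0$ otherwise.
\STATE Choose $\Delta_{t_0},\ldots,\Delta_{t_1}$ to minimize $C_{t_0,t_1}+\beta\ln|\Delta_{t_1}|$ subject to \eqref{eq:alloc}.
\STATE Set $t_0=t_1+1$.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\begin{remark}(Comments on Theorem \ref{thm:gauss})
{\bf(1)} Each block is a convex program. The terminal term credits each nat of information about the last state as if a fraction $1-1/e$ of it would be saved later. For $k=0$ and $t<n$, the algorithm is ordinary reverse-waterfilling on $\Lambda_t$, with the level lowered from $\frac1{2\theta}$ to $\frac1{2e\theta}$.\\
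{\bf(2)} Suppose that the rules in \eqref{eq:red} must be prefix-free codes with shared dither, and that they pay their expected length. By Lemma \ref{lem:ecdq}, the minimax redundancy of $\mathcal G$ then lies between $\mu_{n,k}$ and $\mu_{n,k}+ng_p$. In particular, it tends to $\mu_{n,k}$ as $p\to\infty$.
\end{remark}

\subsection{Total distortion constraint}

In \cite{sst}, the multiplier is found by bisection, which uses the whole plant. We model any tuning of finite precision by a list of $M$ rules with preview $k$, one of which is selected with full knowledge of the plant. For a given list, let $R^{\mathrm{list}}(\pi)$ be the least total rate among its members with $\Ds\le nD$, and $+\infty$ if there is none. Define
\[
\mathcal E^M_{n,k}(D)=\inf_{\text{lists of $M$ rules}}\ \sup_{\pi\in\mathcal G}\ \big(R^{\mathrm{list}}(\pi)-\mathcal R^*(D)\big).
\]

\begin{theorem}(Rate loss at equal distortion)\label{thm:constr}
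For all $d,p,M\ge1$, $D>0$ and $0\le k<n$,
\[
\mathcal E^M_{n,k}(D)\ge\mu_{n,k}-\tfrac12\ln M-1,
\]
and this bound holds even if $\mathcal G$ is replaced by $\mathcal P$. If $M\ge4n^2$, then $\mathcal E^M_{n,k}(D)\le\mu_{n,k}+2$.
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:constr}.
\end{IEEEproof}

For fixed $k$, therefore, no tuning with $o(n)$ bits can bring the long-run loss below $\frac1{2e(k+1)}$ nats per step.

\subsection{Redundancy per unit time}

The plants used in the converse of Theorem \ref{thm:gauss} have large gains. For long previews this is not essential.

\begin{corollary}(Long horizons and bounded gains)\label{cor:ss}
For every $k$, $\lim_n\frac1n\mathcal E_{n,k}(\mathcal G)=\frac1{2e(k+1)}$. Fix $\theta>0$ and $\gamma>1$, and let $\mathcal P_\gamma$ consist of the plants in $\mathcal P$ with $|\alpha_t|\le\gamma$ and $\sigma_t^2\le1$ for all $t$. Then, as $k\to\infty$,
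\[
\liminf_{n\to\infty}\frac1n\mathcal E_{n,k}(\mathcal P_\gamma)\ge\frac{1-O(k^{-1}\ln k)}{2e(k+1)}.
\]
\end{corollary}
\begin{IEEEproof}
The limit follows from Theorem \ref{thm:gauss}. The inequality is proved at the end of Appendix \ref{app:lower}.
\end{IEEEproof}

The limit is about $0.265/(k+1)$ bits per dimension and step, or $0.133$ bits for $k=1$. For comparison, the quantization gaps reported in \cite{sst} are about $0.126$ bits at $p=24$ and $0.011$ bits at $p=500$.

\subsection{Non-Gaussian noise}

The extension to non-Gaussian noise is raised in \cite[\S V-B]{sst}. Our second main result shows that the decay in $k$ does not survive it. The benchmark $J^*$ is here the true optimum for the non-Gaussian plant.

\begin{theorem}(Linear plants with arbitrary noise)\label{thm:general}
For all $d,p\ge1$, $\theta>0$ and $0\le k<n$,
\[
\mathcal E_{n,k}(\mathcal L)=\frac{\ln2}{2}\,(n-k-1).
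\]
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:general}.
\end{IEEEproof}

\begin{remark}(Why the two classes differ)
In the Gaussian case, a block affects the future only through its last error covariance. The coder therefore hedges once per block. With discrete noise, even a scalar state can store its whole past in its digits, and the last stage can select which digits matter. The coder must then hedge at every step from which the last stage is not visible.
\end{remark}

\section{Application to Quantized LQG Control}\label{sec:ncs}

\noindent{\bf Plant.} Let $X_1=W_0$ and $X_{t+1}=A_tX_t+B_tU_t+W_t$, with independent $W_t\sim\mathcal N(0;\Sigma_t)$, $\Sigma_t\succ0$.\\
{\bf Encoder and controller.} The kernels and rates are as in Definition \ref{def:desc}, and $U_t$ is a function of $S_{1,t}$. With preview $k$, the encoder and controller at time $t$ depend only on the stages up to $t+k$.\\
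{\bf Quadratic cost.} For $Q_t,N_t\succeq0$, let
\[
\mathrm{LQG}=\frac1d\sum_{t=1}^n\E\{X_{t+1}\T Q_{t+1}X_{t+1}+U_t\T N_tU_t\},
\]
averaged over the $p$ copies. Starting from $K_{n+1}=Q_{n+1}$, and with $Q_1=0$, define
\begin{align*}
\Omega_t&=B_t\T K_{t+1}B_t+N_t,& L_t&=\Omega_t^{-1}B_t\T K_{t+1}A_t,\\
\Theta_t&=L_t\T\Omega_tL_t,& K_t&=Q_t+A_t\T K_{t+1}A_t-\Theta_t,
\end{align*}
where we assume $\Omega_t\succ0$. This recursion runs backward, so we consider two settings in which it needs no unrevealed data.
\begin{itemize}
\item[(S1)] All $(A_t,B_t,Q_t,N_t)$ are known beforehand, and stage $t$ reveals $\Sigma_{t-1}$.
\item[(S2)] $A_t=B_t=I$ and $N_t=0$, and stage $t$ reveals $\Sigma_{t-1}$ and $Q_{t+1}\succ0$. Here $L_t=I$ and $\Theta_t=Q_{t+1}$.
\end{itemize}

\begin{corollary}(Preview in quantized LQG control)\label{cor:lqg}
Define the minimax redundancy as in \eqref{eq:red}, with $J=\Rs+\theta\,\mathrm{LQG}$. It is at most $\mu_{n,k}$ in setting (S1), and it equals $\mu_{n,k}$ in setting (S2).
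\end{corollary}
\begin{IEEEproof}
We use the usual separation argument \cite{tsm}. Completing squares writes $d\cdot\mathrm{LQG}$ as a term independent of the policy plus $\sum_t\E\|\Omega_t^{1/2}(U_t+L_tX_t)\|^2$. The controlled and uncontrolled states at time $t$ differ by a function of $S_{1,t-1}$. Subtracting or adding this function converts between descriptions of the two, and preserves rates, estimation errors and preview. For a fixed description of the uncontrolled state, the best input is $U_t=-L_t\E\{X_t|S_{1,t}\}$. The problem is thus one of estimation with weights $\Theta_t$, and Appendix \ref{app:upper} proves the upper bound for arbitrary weights.

The plants of Appendix \ref{app:lower} have nonzero gains. Put $a_t=\alpha_1\cdots\alpha_{t-1}$, with $a_1=1$. Then $X_t/a_t$ is a random walk, and its error weighted by $Q_{t+1}=a_t^2I$ is the unweighted error of $X_t$. The first $t$ stages of this instance of (S2) are determined by $\pi_{1,t}$, so the lower bound carries over.
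\end{IEEEproof}

\section{Discussion and Open Questions}\label{sec:disc}

\subsection{Regular noise}
The converse of Theorem \ref{thm:general} uses discrete and degenerate noise, and a very large final gain. It gives no bound for a fixed smooth noise law. We do not know whether the redundancy per step vanishes as $k\to\infty$ for log-concave noise.

\subsection{Restricted Gaussian plants}
Corollary \ref{cor:ss} bounds the noise variances above but not below. We have not determined the decay in $k$ under a positive lower bound on the variances, or the exact redundancy in setting (S1).

\section{Conclusion}\label{sec:concl}

We found the exact worst-case cost of allocating rate with a $k$-step preview of a linear plant under MSE. Over long horizons, it is about $0.265/(k+1)$ bits per dimension and step for Gaussian noise. For arbitrary noise of finite variance it is half a bit, for every fixed $k$. Coding many copies of the plant together removes neither loss.

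\appendices

\section{Proof of the Upper Bound in Theorem \ref{thm:gauss}}\label{app:upper}

We allow arbitrary weights $\Theta_t\succeq0$ in \eqref{eq:block}. For $p>1$, the description of Lemma \ref{lem:sdp} is applied to each copy. As in \cite{tkpm}, write
\[
\psi_t(\Delta)\triangleq\ln|A_t\Delta A_t\T+\Sigma_t|-\ln|\Delta|=\ln|\Sigma_t|+\ln|\Delta^{-1}+A_t\T\Sigma_t^{-1}A_t|.
\]
This function is nonincreasing in $\Delta$. It is also convex, because
\[
(\Delta^{-1}+A_t\T\Sigma_t^{-1}A_t)^{-1}=\Delta-\Delta A_t\T(A_t\Delta A_t\T+\Sigma_t)^{-1}A_t\Delta
\]
is a Schur complement of a matrix affine in $\Delta$, and hence is matrix concave. Let $\Phi_t(\Delta)$ be the infimum of $C_{t+1,n}$ over feasible continuations from $\Delta_t=\Delta$. Lemma \ref{lem:sdp} gives $\Phi_0(0)=2dJ^*$.

\begin{lemma}(Sensitivity of the future cost)\label{lem:future}
Let $1\le t<n$ and $\Delta,\Delta'\succ0$, and let $\kappa_1,\ldots,\kappa_d$ be the eigenvalues of $\Delta^{-1}\Delta'$. Then $\Phi_t(\Delta)-\Phi_t(\Delta')\le\sum_i\ln^+(1/\kappa_i)$.
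\end{lemma}
\begin{IEEEproof}
Write $\Delta=TT\T$ and $\Delta'=T\diag(\kappa_i)T\T$. The matrix $\bar\Delta=T\diag(\min\{1,\kappa_i\})T\T$ lies below both.

Take a continuation $(\Delta'_s)_{s>t}$ from $\Delta'$, and put $\Psi_s=(\Delta_s')^{-1}-(\Lambda_s')^{-1}\succeq0$. Continue from $\bar\Delta$ by $\bar\Delta_s=(\bar\Lambda_s^{-1}+\Psi_s)^{-1}$. By induction, $\bar\Lambda_s\preceq\Lambda'_s$ and $\bar\Delta_s\preceq\Delta'_s$. Moreover,
\[
|\bar\Lambda_s|/|\bar\Delta_s|=|I+\Psi_s^{1/2}\bar\Lambda_s\Psi_s^{1/2}|\le|I+\Psi_s^{1/2}\Lambda'_s\Psi_s^{1/2}|=|\Lambda'_s|/|\Delta'_s|.
\]
Hence $\Phi_t(\bar\Delta)\le\Phi_t(\Delta')$.

Next, any continuation feasible from $\bar\Delta$ is feasible from $\Delta$. Only the term $\ln|\Lambda_{t+1}|$ changes. Since $\psi_t(\Delta)\le\psi_t(\bar\Delta)$, it grows by at most $\ln|\Delta|-\ln|\bar\Delta|=\sum_i\ln^+(1/\kappa_i)$.
\end{IEEEproof}

Consider a block $[t_0,t_1]$, with $\Delta_{t_0-1}$ already chosen. Its feasible set is convex and bounded. On this set,
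\begin{equation}\label{eq:F}
F\triangleq C_{t_0,t_1}+\ln|\Delta_{t_1}|=\ln|\Lambda_{t_0}|+\sum_{t=t_0}^{t_1-1}\psi_t(\Delta_t)+2\theta\sum_{t=t_0}^{t_1}\trace(\Theta_t\Delta_t)
\end{equation}
is convex. The algorithm minimizes $F-(1-\beta)\ln|\Delta_{t_1}|$. This objective tends to $+\infty$ if any $\Delta_t$ approaches a singular matrix, so a minimizer $\boldsymbol\Delta$ exists. It is computed from the stages up to $t_0+k$, so the rule has preview $k$.

Suppose $t_1<n$, so that $1-\beta=1/e$. Let $\boldsymbol\Delta'$ be any feasible choice for the block, and let $\kappa_i$ be the eigenvalues of $\Delta_{t_1}^{-1}\Delta'_{t_1}$. For $0<\tau<1$, optimality and convexity give
\[
\frac1e\sum_i\ln\big(1+\tau(\kappa_i-1)\big)\le F\big((1-\tau)\boldsymbol\Delta+\tau\boldsymbol\Delta'\big)-F(\boldsymbol\Delta)\le\tau\big(F(\boldsymbol\Delta')-F(\boldsymbol\Delta)\big).
\]
Dividing by $\tau$, letting $\tau\to0$ and using \eqref{eq:F}, we obtain
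\begin{equation}\label{eq:foc}
C_{t_0,t_1}(\boldsymbol\Delta)-C_{t_0,t_1}(\boldsymbol\Delta')\le\sum_i\Big(\ln\kappa_i-\frac{\kappa_i-1}e\Big).
\end{equation}
Therefore
\begin{align*}
&C_{t_0,t_1}(\boldsymbol\Delta)+\Phi_{t_1}(\Delta_{t_1})-C_{t_0,t_1}(\boldsymbol\Delta')-\Phi_{t_1}(\Delta'_{t_1})\\
&\qquad\stackrel{(a)}\le\sum_i\Big(\ln^+\kappa_i-\frac{\kappa_i-1}e\Big)\stackrel{(b)}\le\frac de,
\end{align*}
where $(a)$ adds \eqref{eq:foc} and Lemma \ref{lem:future}, and $(b)$ uses $\ln^+\kappa\le\kappa/e$. Taking the infimum over $\boldsymbol\Delta'$ yields
\[
C_{t_0,t_1}(\boldsymbol\Delta)+\Phi_{t_1}(\Delta_{t_1})\le\Phi_{t_0-1}(\Delta_{t_0-1})+d/e .
\]
The last block costs exactly $\Phi_{t_0-1}(\Delta_{t_0-1})$, and there are $\lfloor\frac{n-1}{k+1}\rfloor$ other blocks. Summing over the blocks and dividing by $2d$ gives $J\le J^*+\mu_{n,k}$. \hfill$\blacksquare$

\section{Proof of the Lower Bounds in Theorem \ref{thm:gauss} and Corollary \ref{cor:ss}}\label{app:lower}

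We average over a random plant, following Yao's principle \cite{yao}.

\emph{The plants.} Fix $\nu>1$, an integer $1\le\ell\le n$, and positive numbers $c_1,\ldots,c_\ell$ with $\sum_{i\le\ell}c_i^2=1$. Theorem \ref{thm:gauss} needs only $\ell=1$. Put
\[
c_{\ell+1}=\cdots=c_{\ell+k}=\nu^{-1/2},\qquad m=\Big\lfloor\frac{n-\ell}{k+\ell}\Big\rfloor,\qquad\delta=\frac{k+1}{\nu-1},
\]
and let $\tau_j=j(k+\ell)+\ell$ for $0\le j\le m$.

Let $\omega_0,\ldots,\omega_{m-1}\in\{0,1\}$ and $\omega_m=1$. Start with $Z_0\sim\mathcal N(0;\nu)$. For $j<m$, set $Z_{j+1}=\sqrt\nu Z_j$ if $\omega_j=0$, and let $Z_{j+1}$ be a fresh $\mathcal N(0;\nu)$ variable if $\omega_j=1$. Up to time $\tau_m$, define
\[
X_{j(k+\ell)+i}=c_iZ_j,\qquad1\le i\le k+\ell,
\]
and put $X_t=0$ afterwards. This is a scalar plant of the form \eqref{eq:plant}. Replace each zero gain and each zero noise variance by $\epsilon>0$, and take $d$ independent copies. The result is a plant $\pi^\omega\in\mathcal P$. For $j<m$, the bit $\omega_j$ affects only stage $\tau_j+k+1$.

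The indices $0,\ldots,m$ split into $K=\sum_{j=0}^m\omega_j$ \emph{runs}. Each run starts with a fresh variable and ends at an index with $\omega_j=1$. If $v_j$ is the variance of $Z_j$, then $\sum_j\omega_j\ln v_j=(m+1)\ln\nu$.

\emph{Performance of a rule.} Fix a rule with preview $k$. Let $\rho_j$ be the sum of its rates $R_t$ from the first time step of the run containing $j$ up to time $\tau_j$. Put $y_j=v_je^{-2\rho_j}$. By the preview restriction, $y_j$ is a function of $\omega_0,\ldots,\omega_{j-1}$.

We may assume that the rates are finite. Since the noise at time $t-1$ is independent of $(X^p_{t-1},S_{1,t-1})$,
\begin{align*}
h(X_t^p|S_{1,t})&\ge h(X_t^p|S_{1,t-1})-dpR_t\\
&\ge\max\big\{h(W^p_{t-1}),\ h(X^p_{t-1}|S_{1,t-1})+dp\ln|\alpha_{t-1}|\big\}-dpR_t .
\end{align*}
Use the first term of the maximum at the start of a run, and the second term afterwards. The maximum entropy bound $D_t\ge\frac1{2\pi e}\exp\big(\frac2{dp}h(X^p_t|S_{1,t})\big)$ then gives $D_{j(k+\ell)+i}\ge c_i^2y_j$ for $i\le\ell$. Since the runs occupy disjoint time intervals,
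\begin{equation}\label{eq:online}
\Ds\ge\sum_{j=0}^my_j,\qquad2\Rs\ge2\sum_{j=0}^m\omega_j\rho_j=(m+1)\ln\nu-\sum_{j=0}^m\omega_j\ln y_j .
\end{equation}

\emph{Performance with a known plant.} Fix $0<x\le\nu$. Use the allocation $\Delta_t=e^{-2R'_t}\Lambda_t$, where $R'_t=\frac12\ln(v_j/x)$ at the first time step of the run ending at $j$, and $R'_t=0$ at all other times. When $\epsilon=0$, the variables $Z_j,Z_{j-1},\ldots$ of this run have errors $x,x/\nu,\ldots$. The run thus contributes at most $x(1+k/\nu)/(1-1/\nu)=x(1+\delta)$ to the distortion. By continuity in $\epsilon$,
\begin{equation}\label{eq:offline}
2\Rs'=(m+1)\ln\nu-K\ln x,\qquad\Ds'\le Kx(1+\delta)+o(1)\quad(\epsilon\to0),
\end{equation}
uniformly over the finitely many $\omega$.

\emph{Averaging.} Take $x=\frac1{2\theta}$ and $\nu\ge x$, and put $u_j=ey_j/x$. From \eqref{eq:online} and \eqref{eq:offline},
\[
2(J-J^*)\ge\sum_{j=0}^m\Big(\frac{u_j}e-\omega_j\ln u_j\Big)-(m+1)\delta-o(1).
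\]
The term $j=m$ is nonnegative. Draw $\omega_0,\ldots,\omega_{m-1}$ independently, each equal to $1$ with probability $1/e$. Given the earlier bits, a term with $j<m$ has mean $(u_j-\ln u_j)/e\ge1/e$. Hence every rule satisfies
\begin{equation}\label{eq:avg}
\max_\omega\,(J-J^*)\ge\frac m{2e}-\frac{(m+1)\delta}2-o(1).
\end{equation}
Take $\ell=1$, let $\epsilon\to0$ and then $\nu\to\infty$. This gives $\mathcal E_{n,k}(\mathcal P)\ge\mu_{n,k}$, and completes the proof of Theorem \ref{thm:gauss}.

For Corollary \ref{cor:ss}, let $k$ be large, and take $\nu=k^2$, $\ell=1+\lceil\log_\gamma\nu\rceil$ and $c_i=c_1\gamma^{i-1}$ for $i\le\ell$. Then $c_1\le1/\nu$ and $c_\ell^2\ge1/\ell$. The gains that occur are $\epsilon$, $1$, $\gamma$, $\nu^{-1/2}/c_\ell\le1$ and $\nu c_1\le1$. The noise variances are $\epsilon$ and $\nu c_1^2\le1$. So $\pi^\omega\in\mathcal P_\gamma$ for $\epsilon\le1$, and \eqref{eq:avg} gives
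\[
\liminf_n\frac1n\mathcal E_{n,k}(\mathcal P_\gamma)\ge\frac{1/e-1/(k-1)}{2(k+\ell)}.
\]
The claim follows because $\ell=O(\ln k)$. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:constr}}\label{app:constr}

\emph{Lower bound.} Use the plants and the random $\omega$ of Appendix \ref{app:lower}, with $\ell=1$ and $\nu\ge nD$. We may assume that $R^{\mathrm{list}}(\pi^\omega)<\infty$ for every $\omega$. For each rule in the list, now put $u_j=(m+1)y_j/(nD)$ and
\[
\Pi=\prod_{j<m}u_j^{\omega_j}\exp\big(-(u_j-1)/e\big),\qquad\text{with }0^0=1.
\]
Given the earlier bits, factor $j$ has mean $(1+z)e^{-z}\le1$, where $z=(u_j-1)/e$. So $\E\Pi\le1$ for each rule. The value $\Pi^{\mathrm{sel}}$ for the selected rule is at most the sum of the $M$ values. Jensen's inequality then gives $\E\ln\Pi^{\mathrm{sel}}\le\ln M$.

The selected rule meets the distortion constraint, so \eqref{eq:online} gives $\sum_{j=0}^m(u_j-1)\le0$. Together with $\ln u_m\le u_m/e$, this yields
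\[
\sum_{j=0}^m\omega_j\ln u_j\le\sum_{j=0}^m\Big(\omega_j\ln u_j-\frac{u_j-1}e\Big)\le\ln\Pi^{\mathrm{sel}}+\frac1e .
\]
In \eqref{eq:offline} take $x=nD/(K(1+2\delta))$, which meets the constraint for small $\epsilon$. Then
\begin{equation}\label{eq:listbound}
2\big(R^{\mathrm{list}}-\mathcal R^*(D)\big)\ge K\ln\frac{m+1}K-\ln\Pi^{\mathrm{sel}}-\frac1e-2(m+1)\delta .
\end{equation}
From $\ln(ez)\le ez-1$ we get $-z\ln z\ge\frac1e-e(z-\frac1e)^2$ for $z>0$. Since $K-1$ is binomial,
\[
\E\Big(K-\frac{m+1}e\Big)^2=\frac me\Big(1-\frac1e\Big)+\Big(1-\frac1e\Big)^2\le\frac{2(m+1)}e .
\]
Taking $z=K/(m+1)$ gives $\E\{K\ln\frac{m+1}K\}\ge\frac{m+1}e-2$. The right side of \eqref{eq:listbound} therefore has mean at least $\frac me-\ln M-2-2(m+1)\delta$. Let $\nu\to\infty$.

\emph{Upper bound.} For $i=1,\ldots,2n$, run Algorithm \ref{alg} with $\theta_i=i/(nD)$. Denote the allocation by $\boldsymbol\Delta^{(i)}$, and its total rate and distortion by $R^{(i)}$ and $D^{(i)}$. Theorem \ref{thm:gauss} gives
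\begin{equation}\label{eq:grid}
R^{(i)}\le\mathcal R^*(D)+\mu_{n,k}+\theta_i(nD-D^{(i)}).
\end{equation}
The allocation $\frac12\boldsymbol\Delta^{(i)}$ is feasible and has total rate at most $R^{(i)}+\frac n2\ln2$. Comparing with it in Theorem \ref{thm:gauss} gives
\begin{equation}\label{eq:half}
\theta_iD^{(i)}\le n\ln2+2\mu_{n,k}\le2n .
\end{equation}
In particular, $D^{(2n)}\le nD$. Let $i$ be the least index with $D^{(i)}\le nD$. If $i=1$, then \eqref{eq:grid} bounds the loss by $\mu_{n,k}+1$.

If $i>1$, take the largest $b\in\{0,\frac1{2n},\ldots,\frac{2n-1}{2n}\}$ for which $\bar D=bD^{(i-1)}+(1-b)D^{(i)}$ is at most $nD$. Then $nD-\bar D\le D^{(i-1)}/(2n)$. The allocation $b\boldsymbol\Delta^{(i-1)}+(1-b)\boldsymbol\Delta^{(i)}$ is feasible and has total distortion $\bar D$. By \eqref{eq:F}, the total rate is convex in the allocation. So by \eqref{eq:grid} and \eqref{eq:half}, this allocation exceeds $\mathcal R^*(D)+\mu_{n,k}$ by at most
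\[
\theta_{i-1}(nD-\bar D)+(1-b)(\theta_i-\theta_{i-1})(nD-D^{(i)})\le1+1 .
\]
Each fixed pair $(i,b)$ defines a rule with preview $k$, and there are at most $4n^2$ pairs. \hfill$\blacksquare$

\section{Proof of Theorem \ref{thm:general}}\label{app:general}

Rescaling the state, we may assume $\theta=\frac14$. Let $n_0=n-k-1$.

\emph{Upper bound.} We adapt the additive noise bound of \cite{ziv,zf92}, treating each copy separately. For $t\le n_0$, let $S_t$ be $X_t$ plus independent $\mathcal N(0;I)$ noise, so that $D_t\le1$. At time $n_0+1$ the whole plant is known. Choose a description $S'$ with $J'\le J^*+\epsilon$. Generate $S'_{1,n_0+1}$ from $X_{1,n_0+1}$, independently of the added noise, and send all of it as $S_{n_0+1}$. Afterwards send $S_t=S'_t$.

Then $D_t\le D'_t$ for $t>n_0$. The maximum entropy bound gives
\[
\Rs-\Rs'=\frac1dI(X_{1,n};S_{1,n_0}|S'_{1,n})\le\sum_{t\le n_0}\frac12\ln(1+D_t').
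\]
Hence $J-J'\le\sum_{t\le n_0}\big\{\frac12\ln(1+D'_t)+\frac14(1-D'_t)\big\}$. Each summand is largest at $D'_t=1$, where it equals $\frac12\ln2$.

\emph{Lower bound.} If $n_0=0$, the bound follows from Theorem \ref{thm:gauss}, so let $n_0\ge1$. Fix $0<\epsilon<1$ and $r=\lceil\epsilon^{-2}\rceil$. Let $V_0\sim\mathcal N(0;1/\epsilon)$ and $N\sim\mathcal N(0;I_r)$ be independent. Put $V_j=V_0+N_j$ for $1\le j\le r$, and $V=(V_0,\ldots,V_r)$.

The next lemma is related to Steinberg's common reconstruction problem \cite{steinberg}. Here the encoder sees every candidate for the side information, but does not know which one will be used.

\begin{lemma}(Many candidates for the side information)\label{lem:cand}
For every square-integrable real $Y$ jointly distributed with $V$,
\[
\frac1r\sum_{j=1}^rI(V;Y|V_j)+\frac14\E(V_0-Y)^2\ge(1-\epsilon)^2\Big(\frac{\ln2}2+\frac14\Big)-\frac\epsilon2 .
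\]
\end{lemma}
\begin{IEEEproof}
Let $D=\E(V_0-Y)^2$. If $D=0$ the left side is infinite, so let $D>0$. Write $V_0-Y=c\T N+\zeta$, with $\E\{\zeta N\}=0$ and $\E\zeta^2\le D$. With $e_j$ the $j$th unit vector, $V_j-Y=(c+e_j)\T N+\zeta$. Then
\begin{align*}
I(V;Y|V_j)&\stackrel{(a)}=I(N;Y,V_j)-I(N;V_j)\\
&\stackrel{(b)}\ge I\big((c+e_j)\T N;V_j-Y\big)-\tfrac12\ln(1+\epsilon)\\
&\stackrel{(c)}\ge\tfrac12\ln\big(1+\|c+e_j\|^2/D\big)-\tfrac\epsilon2,
\end{align*}
where $(a)$ holds because $V$ and $(N,V_j)$ determine each other; $(b)$ is data processing; and $(c)$ bounds the conditional entropy of the Gaussian variable $(c+e_j)\T N$ by means of its linear estimation error.

Call $j$ bad if $\|c+e_j\|^2<1-\epsilon$. Over any set of $s$ indices, the average of $\|c+e_j\|^2$ is at least $1-1/s$. So fewer than $1/\epsilon\le\epsilon r$ indices are bad. For every other $j$, concavity of the logarithm gives
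\[
I(V;Y|V_j)+\frac D4\ge(1-\epsilon)\Big\{\frac12\ln\Big(1+\frac1D\Big)+\frac D4\Big\}-\frac\epsilon2 .
\]
The expression in braces is convex in $D$, with minimum $\frac{\ln2}2+\frac14$ at $D=1$. For bad $j$ the left side is nonnegative. Averaging over $j$ proves the lemma.
\end{IEEEproof}

\emph{The plants.} We construct $r$ scalar plants that differ only in their last stage. For $d>1$, take $d$ independent copies. From here on, the subscript in $V_{t,l}$ and similar symbols denotes time $t$ and coordinate $l$.

Let $V^{(t)}=(V_{t,0},\ldots,V_{t,r})$, $t\le n_0$, be independent copies of $V$. Quantize each $V_{t,l}$ to an index $\xi_{t,l}\in\{0,\ldots,q-1\}$, using a symmetric uniform quantizer of step $\eta=\epsilon/2$. Take $q$ so large that $\eta(\xi_{t,l}-\E\xi_{t,l})$ is within $\epsilon/2$ of $V_{t,l}$ in $L^2$. Then choose an integer base $b>q$ with
\begin{equation}\label{eq:base}
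n_0r\ln\frac b{b-q}\le\epsilon .
\end{equation}
For $t\le n_0$, let
\[
X_t=b^{-(r+1)}X_{t-1}+\eta\sum_{l=0}^rb^{-l}(\xi_{t,l}-\E\xi_{t,l}).
\]
Up to an affine map, $X_t$ is a number whose base-$b$ digits are all the indices generated so far, with leading digit $\xi_{t,0}$. The remaining digits change $X_t$ by at most $\eta$, so
\begin{equation}\label{eq:close}
\E(X_t-V_{t,0})^2\le\epsilon^2 .
\end{equation}
In particular, $X_{n_0}$ is a positive multiple of $\Xi-\E\Xi$, where $\Xi=\sum_{t,l}\xi_{t,l}\,b^{t(r+1)-1-l}$. For $n_0<t<n$, let $X_t=\epsilon'X_{n_0}$, with $\epsilon'>0$ so small that these states have total variance at most $\epsilon$.

The last stage depends on $j\in\{1,\ldots,r\}$. Let $\chi_{t,j}=0$. For $l\ne j$, let the $\chi_{t,l}$ be uniform on $\{0,\ldots,b-q-1\}$, independent of each other and of the past. Put $\Upsilon=\sum_{t,l}\chi_{t,l}\,b^{t(r+1)-1-l}$ and
\[
X_n=\Gamma\big(\Xi+\Upsilon-\E\{\Xi+\Upsilon\}\big),
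\]
with $\Gamma>0$ chosen below. This is a multiple of $X_{n-1}$ plus independent zero-mean noise, so the plant belongs to $\mathcal L$.

No carries occur in $\Xi+\Upsilon$, so $X_n$ is equivalent to the list of digits $\xi_{t,l}+\chi_{t,l}$. Write $\xi$ for the array of all indices, and $\xi_j=(\xi_{t,j})_{t\le n_0}$. Then $X_n$ determines $\xi_j$, and by \eqref{eq:base},
\begin{equation}\label{eq:leak}
I(X_n;\xi|\xi_j)\le n_0r\ln b-n_0r\ln(b-q)\le\epsilon .
\end{equation}
The possible values $x$ of $X_n$ are at least $\Gamma$ apart. Choose $\Gamma$ so large that $\sum_xe^{-(x-y)^2/4}\le e^{\epsilon}$ for every real $y$. Gibbs' inequality then gives, for every real random variable $Y$,
\begin{equation}\label{eq:gibbs}
H(X_n|Y)\le\tfrac14\E(X_n-Y)^2+\epsilon .
\end{equation}

\emph{Performance with a known plant.} Send $\xi_{t,j}$ at times $t\le n_0$, nothing at times $n_0<t<n$, and $X_n$ at time $n$. The total rate is $H(X_n)$. By \eqref{eq:close} and the triangle inequality, $D_t\le(1+2\epsilon)^2$ for $t\le n_0$. Thus
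\begin{equation}\label{eq:off2}
J^*\le H(X_n)+n_0/4+O(n\epsilon).
\end{equation}

\emph{Performance of a rule.} Fix a rule with preview $k$. It acts on $P=dp$ scalar copies, indexed by $i$, and boldface collects all the copies. Let $\bar S=S_{1,n_0}$ and $Y_t(i)=\E\{X_t(i)|S_{1,t}\}$. Let $\mathbf V$ collect all the Gaussian variables, and $\mathbf V_j$ those with coordinate $j$. Since $n_0+k<n$, the joint law of $\mathbf V$, $\bar S$ and $(Y_t(i))_{t\le n_0,\,i}$ does not depend on $j$. For plant $j$,
\begin{align*}
P\big(\Rs+\tfrac14D_n\big)
&\stackrel{(a)}\ge I(\boldsymbol\xi;\bar S)+H(\mathbf X_n|\bar S)-H(\mathbf X_n|S_{1,n})+\tfrac P4D_n\\
&\stackrel{(b)}\ge H(\mathbf X_n)+I(\boldsymbol\xi;\bar S)-I(\mathbf X_n;\bar S)-P\epsilon\\
&\stackrel{(c)}\ge H(\mathbf X_n)+I(\boldsymbol\xi;\bar S)-I(\boldsymbol\xi_j;\bar S)-2P\epsilon\\
&\stackrel{(d)}\ge H(\mathbf X_n)+I(\mathbf V;\bar S|\mathbf V_j)-2P\epsilon\\
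&\stackrel{(e)}\ge PH(X_n)+\sum_{t\le n_0}\sum_iI\big(V^{(t)}(i);Y_t(i)\,\big|\,V_{t,j}(i)\big)-2P\epsilon .
\end{align*}
Step $(a)$ is the chain rule, and $(b)$ applies \eqref{eq:gibbs} to each copy. Step $(c)$ uses \eqref{eq:leak} and the Markov chain $\bar S\leftrightarrow\boldsymbol\xi\leftrightarrow\mathbf X_n$. Step $(d)$ holds because $I(\boldsymbol\xi;\bar S)=I(\mathbf V;\bar S)<\infty$ and $\boldsymbol\xi_j$ is a function of $\mathbf V_j$. Step $(e)$ uses the independence of the vectors $V^{(t)}(i)$, and the fact that $Y_t(i)$ is a function of $\bar S$.

By \eqref{eq:close}, for $t\le n_0$,
\[
\E(X_t(i)-Y_t(i))^2\ge(1-\epsilon)\E(V_{t,0}(i)-Y_t(i))^2-\epsilon .
\]
Add one quarter of these distortions to the chain above, and divide by $P$. Then subtract \eqref{eq:off2}, average over $j$, and apply Lemma \ref{lem:cand} to each pair $(t,i)$. This gives
\[
\max_j\,(J-J^*)\ge n_0(1-\epsilon)^3\Big(\frac{\ln2}2+\frac14\Big)-\frac{n_0}4-O(n\epsilon).
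\]
Letting $\epsilon\to0$ yields $\mathcal E_{n,k}(\mathcal L)\ge\frac{\ln2}2n_0$. \hfill$\blacksquare$

\end{document}
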